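# Non-interior continuation methods for generalized linear complementarity problems with step bounds independent of the constant vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Lin solved the generalized linear complementarity problem (GLCP) by following a smoothing path of the exponential penalty function. They proved convergence for vertical block $P_0$-matrices of type $R_0$, a linear rate when the inverse Jacobians stay bounded, and a quadratic rate at a nonsingular, strictly complementary solution. We give variants of their method that, in exact real arithmetic, stop at an exact solution. The bounds on the number of Newton steps do not depend on the constant vector and do not require strict complementarity. For a vertical block $P$-matrix with $n$ blocks of at most $m$ rows, $O(n^{11/2}\kappa^*\log^2(2m)\log^2(2n\kappa^*))$ Newton steps suffice, where $\kappa^*$ is a condition number minimized over all row scalings. For a vertical block $P_0$-matrix of type $R_0$, with no nonsingularity assumption at the solutions, we obtain a non-explicit bound that depends only on the matrix. We also give problems with $\kappa^*=1$ on which the original method, started at a point of its path, needs $2^{n-2}$ iterations.

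**Key words.** generalized linear complementarity problem – non-interior continuation method – finite termination – iteration complexity – scaling

## 1. Introduction

Let $N\in\Re^{m_0\times n}$ be a vertical block matrix of type $(m_1,\dots,m_n)$, so that its rows are grouped into blocks $N^i\in\Re^{m_i\times n}$, and let $q\in\Re^{m_0}$ be grouped in the same way. The generalized linear complementarity problem (GLCP) of Cottle and Dantzig [3] asks for $x\in\Re^n$ with

$$H_i(x):=\min\{x_i,\ (N^ix+q^i)_1,\dots,(N^ix+q^i)_{m_i}\}=0,\qquad i=1,\dots,n. \tag{1}$$

The ordinary linear complementarity problem (LCP) is the case $m_1=\dots=m_n=1$.

Peng and Lin [19] smoothed the minimum in (1) by the exponential penalty function of Kort and Bertsekas [14], and followed the resulting path in $\Re^n$ by damped Newton steps. They proved three convergence theorems. The rate is globally linear if the inverse Jacobians are bounded along the iterates [19, Theorem 4]. All accumulation points are solutions if $N$ is a vertical block $P_0$-matrix of type $R_0$ [19, Theorem 5]. The rate is locally quadratic at a strictly complementary solution with a nonsingular Jacobian [19, Theorem 7]. They asked for efficient methods that do without strict complementarity.

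Qi and Liao [20] obtained a quadratic rate under a nonsingularity condition alone. Fang, Han, Huang and Birbil [7] added a testing procedure and proved finite termination under milder conditions. For the LCP, see also Burke and Xu [2] on global linear convergence, and Sun and Huang [22] on finite termination for sufficient matrices. A polynomial bound for a smoothing Newton method in symmetric cone programming was recently given in [5]. To our knowledge, none of these analyses bounds the number of steps to an exact solution uniformly in $q$.

More is known about the complexity of interior point methods for the LCP. For a sufficient matrix with handicap $\hat\kappa$ and rational data of length $L$, Kojima, Megiddo, Noma and Yoshise [13] need $O((1+\hat\kappa)\sqrt nL)$ iterations. Ma, Végh and Vladu [15] reduced the dependence on the handicap to $\sqrt{1+\hat\kappa}$, and E.-Nagy and Végh [6] replaced $\hat\kappa$ by its infimum over row scalings. These bounds involve $L$. The rounding of Frank and Tardos [8] can remove the length of $q$ from such bounds, but not the length of the matrix. Bounds that depend only on the matrix are known for linear programming [4,24,25] and for stochastic games [1,9].

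In this paper we prove bounds of the last kind for the smoothing function of [19]. Put

$$\ell=\max\{1,\ \ln(1+\max_i m_i)\},\qquad \mu=\min\{m_0,\ n^2\ell\}.$$

Each of the following results gives an exact solution, and none assumes strict complementarity.

- If the inverse Jacobians along our iterates are bounded by $C$, in the sense of Assumption (A) below, then $O(m_0\ell\,C(n+C)\log(2nC))$ Newton steps suffice (Theorem 2).
- If $N$ is a vertical block $P$-matrix, then $O(n^{7/2}\mu\ell\,\kappa^*\log^2(2n\kappa^*))$ Newton steps suffice, for every $q$ and every starting point (Theorem 4). Here $\kappa^*$ is a uniform bound of the same kind as $C$, minimized over all row scalings. This is our main result. The bound is nearly linear in $\kappa^*$, polylogarithmic in the block sizes, and free of encoding lengths.
- If $N$ is a vertical block $P_0$-matrix of type $R_0$, then the number of Newton steps is bounded by a constant that depends only on $N$ (Theorem 5). The solutions may be singular and nonisolated. This constant is not explicit.

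These results do not give a polynomial algorithm for all $P$-matrices, because $\kappa^*$ may be exponentially large. It may be large even for a positive definite LCP, where the interior point bounds are then better.

Several tools are borrowed. Discarding inequalities that are known to be slack goes back to Tardos [24], and discarding a fixed fraction at a time to Megiddo [16]. The cycle inequality of Rump [21] was first used to analyse Newton steps for the LCP by Ma, Végh and Vladu [15]. Learning a scaling from failed runs is the scheme of E.-Nagy and Végh [6], who use the ellipsoid method for it. Further sources are named where they are used.

The paper is arranged as follows. Section 2 defines the condition numbers and proves the matrix lemmas. Section 3 describes a Newton procedure that halves the residual. Section 4 builds a finitely terminating algorithm on it, and Sect. 5 adds the rescaling. Section 6 treats singular problems. Section 7 gives a lower bound for the method of [19], and Sect. 8 contains some remarks.

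A word on notation: $\|\cdot\|$ is the maximum norm or the matrix norm induced by it, and $\|\cdot\|_1$, $\|\cdot\|_2$ have their usual meaning for vectors. Absolute values and inequalities of matrices are entrywise. Arithmetic, including roots, exponentials and logarithms, is exact. Constants in $O(\cdot)$ are absolute. A *Newton step* factors one matrix of order $n$ and reuses the factors a logarithmic number of times (Lemma 7).

## 2. Preliminaries

We index the functions in (1) by pairs $r=(i,j)$ with $0\le j\le m_i$:

$$W_{i0}(x)=x_i,\qquad W_{ij}(x)=(N^ix+q^i)_j\quad(j\ge1).$$

Write $W(x)=Ax+b$, and let $a_r$ be the rows of $A$. The pairs with first component $i$ form block $i$. Then $H_i(x)=\min_jW_{ij}(x)$, and

$$\|H(x)-H(y)\|\le\|A(x-y)\|. \tag{2}$$

Multiplying rows of $(A,b)$ by positive numbers does not change the solutions. Since we shall do so, Lemmas 2–9 and Theorems 1–3 are stated for any pair $(A,b)$ with this block structure.

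**Definition 1.** *$N$ is a vertical block $P$-matrix ($P_0$-matrix) if every square matrix whose $i$th row is taken from $N^i$, $i=1,\dots,n$, has positive (nonnegative) principal minors. It is of type $R_0$ if $x=0$ is the only solution of (1) for $q=0$.*

**Definition 2.** *A weight matrix is a matrix $\Lambda\in\Re^{n\times(m_0+n)}$ whose $i$th row is a probability vector $(\lambda_{ij})_j$ supported on block $i$. A selection $\pi$ chooses one row from each block, and $A_\pi$ is the resulting square matrix. We call $A$ regular if $\Lambda A$ is nonsingular for every weight matrix $\Lambda$.*

Regularity is the row $\mathcal W$-property of [23]. It is preserved by positive row scalings.

**Lemma 1.** [19, Lemmas 1 and 2] *If $N$ is a vertical block $P_0$-matrix, then $\Lambda A$ is nonsingular whenever all $\lambda_{ij}>0$. If $N$ is a vertical block $P$-matrix, then $A$ is regular.*

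**Definition 3.** *If all $A_\pi$ are nonsingular, let*

$$\kappa_r(A)=\max_\pi\|a_rA_\pi^{-1}\|_1,\qquad \kappa(A)=\max_r\kappa_r(A)=\max_\pi\|AA_\pi^{-1}\|,\qquad \kappa^*=\inf_D\kappa(D^{-1}A),$$

*where $D$ ranges over the positive diagonal matrices.*

We have $1\le\kappa^*\le\kappa(A)$. Both numbers are invariant under linear changes of the variable $x$.

**Lemma 2.** *Suppose $A$ is regular. For every row $r$, every weight matrix $\Lambda$ and all $x,y$,*

$$\|a_r(\Lambda A)^{-1}\|_1\le\kappa_r(A),\qquad |a_r(x-y)|\le\kappa_r(A)\,\|H(x)-H(y)\|.$$

*Proof.* Put $\lambda^\pi=\prod_i\lambda_{i,\pi(i)}$. The determinant and the adjugate are affine in each row, so

$$\det(\Lambda A)=\sum_\pi\lambda^\pi\det A_\pi,\qquad \operatorname{adj}(\Lambda A)=\sum_\pi\lambda^\pi\operatorname{adj}A_\pi .$$

The weight matrices form a connected set, so all $\det A_\pi$ have the same sign. Hence $(\Lambda A)^{-1}$ is a convex combination of the $A_\pi^{-1}$, which gives the first inequality.

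The number $H_i(x)-H_i(y)$ lies between $\min_ja_{ij}(x-y)$ and $\max_ja_{ij}(x-y)$. Thus $H(x)-H(y)=\Lambda A(x-y)$ for some weight matrix $\Lambda$, and the second inequality follows. □

For a square matrix $F$, let $\gamma(F)$ be the largest value of $|F_{i_1i_2}F_{i_2i_3}\cdots F_{i_ki_1}|^{1/k}$ over all cycles of distinct indices, loops included. If $\gamma(F)>0$, there is a vector $v>0$ with

$$|F_{ik}|\,v_k\le\gamma(F)\,v_i\qquad\text{for all } i,k. \tag{3}$$

Indeed, take for $v_i$ the largest product of entries of $|F|/\gamma(F)$ along a walk starting at $i$, the empty walk having product 1.

The next lemma is due to Rump [21], who has the constant $3+2\sqrt2$. We include the argument for completeness.

**Lemma 3.** *If $I+\Theta F$ is nonsingular for all diagonal $\Theta$ with $\|\Theta\|\le1$, then $\gamma(F)<6$.*

*Proof.* Suppose $\gamma=\gamma(F)\ge6$. A diagonal similarity preserves the hypothesis, so by (3) we may assume $|F_{il}|\le\gamma$ for all $i,l$. Equality then holds along a maximizing cycle, which we number $1\to2\to\dots\to k\to1$.

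Put $y_i=\pm3^{-i}$ for $i\le k$ and $y_i=0$ otherwise. Choose the signs successively so that $F_{i,i+1}y_{i+1}$ and $\sum_{l\le i}F_{il}y_l$ do not have opposite signs. For $i<k$,

$$|(Fy)_i|\ge\gamma\Big(3^{-i-1}-\sum_{l\ge i+2}3^{-l}\Big)=\frac\gamma6|y_i|.$$

Also $|(Fy)_k|\ge\gamma(1/3-1/6)\ge|y_k|$. So $|Fy|\ge|y|$, and $y=-\Theta Fy$ for some admissible $\Theta$. This is a contradiction. □

From this we derive an estimate in which the condition number occurs only once, however many inverses are multiplied.

**Lemma 4.** *Suppose $A$ is regular and $\Lambda$ is a weight matrix. Let $G=A(\Lambda A)^{-1}$, with rows $g_r$, and let $\mathcal Z$ be the set of matrices $Z$ with zero row sums and $|Z|\le\Lambda$. If $p\ge0$, $Z_1,\dots,Z_p\in\mathcal Z$ and $\|u\|\le1$, then*

$$|g_r(Z_1G)\cdots(Z_pG)u|\le6\,(6n)^p\,\kappa_r(A).$$

*Proof.* The case $p=0$ follows from Lemma 2. Let $p\ge1$, fix $c>\kappa_r(A)$, and consider the family of matrices of order $n+1$

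$$F=\begin{pmatrix}ZG&ZGu\\ \theta g_r/c&\theta g_ru/c\end{pmatrix},\qquad Z\in\mathcal Z,\quad|\theta|\le1 .$$

Since $\Lambda+Z$ is a weight matrix, $I+ZG=(\Lambda+Z)A(\Lambda A)^{-1}$ is nonsingular. Its Schur complement in $I+F$ is

$$1+\frac\theta c\,g_r(I+ZG)^{-1}u=1+\frac\theta c\,a_r\big((\Lambda+Z)A\big)^{-1}u,$$

which is positive by Lemma 2. So $I+F$ is nonsingular. The family is closed under multiplying rows by numbers in $[-1,1]$. Hence $\gamma(F)<6$ for every member, by Lemma 3.

Let $f_{ik}$ be the maximum of $|F_{ik}|$ over the family. The rows of a member can be chosen independently, and a cycle uses each row at most once. So the product of the $f_{ik}$ along a cycle of length $s$ is at most $6^s$. The same holds for closed walks, since they decompose into cycles.

The quantity to be estimated is a sum of $n^p$ terms

$$(g_r)_{i_1}(Z_1G)_{i_1i_2}\cdots(Z_{p-1}G)_{i_{p-1}i_p}(Z_pGu)_{i_p}.$$

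The closed walk $n+1\to i_1\to\dots\to i_p\to n+1$ shows that each term has modulus at most $6^{p+1}c$. Now let $c\downarrow\kappa_r(A)$. □

The last lemma of this section is responsible for the logarithmic dependence on the block sizes.

**Lemma 5.** *Every family of $s\ge1$ nonzero vectors in $\Re^{n+1}$ has a member $w^c$, called central, with the following property. For every linear functional $\varphi$, at least $s/(n+1)$ members $w$ satisfy*

$$|\varphi(w^c)|\le2(n+1)\,|\varphi(w)|.$$

*Proof.* Choose from the family a basis of its span in which every member has coefficients of modulus at most 2. By Cramer's rule, a basis of maximal volume will do. Remove this basis and repeat until nothing is left. This gives at least $s/(n+1)$ disjoint layers.

Take $w^c$ in the last layer. For each layer, $w^c$ is a combination of its at most $n+1$ members with coefficients of modulus at most 2. So each layer contains a suitable $w$. □

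*Remark.* Maximal volume is not needed. One may start from a greedily chosen basis and exchange a vector whenever some coefficient exceeds 2 in modulus, as in Knuth [12]. This takes $O(n\log 2n)$ exchanges, so a central member is found in $O(s^2n^2\log 2n)$ arithmetic operations.

## 3. The smoothing function and a damped Newton procedure

For $t>0$, the smoothing of [19] and its weights are

$$H_i(x,t)=-t\ln\sum_{j=0}^{m_i}e^{-W_{ij}(x)/t},\qquad \lambda_{ij}(x,t)=e^{(H_i(x,t)-W_{ij}(x))/t}. \tag{4}$$

The numbers $\lambda_{ij}(x,t)$ are positive and form a weight matrix $\Lambda(x,t)$.

**Lemma 6.** (i) *$H_i(\cdot,t)$ is concave, $\nabla_xH(x,t)=\Lambda(x,t)A$, and $H_i(x)-t\ell\le H_i(x,t)\le H_i(x)$.*

(ii) *If $\|A(x'-x)\|\le st$ with $s\le1/2$, then $|\Lambda(x',t)-\Lambda(x,t)|\le4s\,\Lambda(x,t)$.*

*Proof.* Part (i) is standard; see [19, Lemma 7]. In (ii), both $W_{ij}$ and $H_i(\cdot,t)$ change by at most $st$. So each weight changes by a factor in $[e^{-2s},e^{2s}]$, and $e^{2s}-1\le4s$. □

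The following procedure uses a guess $K$ of the condition number. It either halves the residual or *rejects* the guess.

**Procedure 1.** Given $K\ge1$ and $x$ with $\rho=\|H(x)\|>0$, set

$$t=\frac\rho{4\ell},\qquad\delta=\frac t{96nK},\qquad y=x.$$

Step 1. If $\|H(y,t)\|\le\rho/4$, return $y$.

Step 2. *The Newton step:* Let $J=\nabla_xH(y,t)$, and reject if $J$ is singular. Put $y^0=y$ and $h=(1-\delta/\|H(y,t)\|)\,H(y,t)$. For $p=0,1,\dots$ do the following.

- Let $f^p=H(y^p,t)-h$. If $\|f^p\|\le\delta/2$, set $y=y^p$ and go to Step 1.
- Let $\Delta^p=-J^{-1}f^p$. If $\|A\Delta^p\|>2^{-p}K\delta$, reject with the *witness* $z=2^p\Delta^p/\delta$.
- Put $y^{p+1}=y^p+\Delta^p$.

**Lemma 7.** *Procedure 1 stops after $O(nK\ell)$ Newton steps, and each of them solves $O(\log 2K)$ systems with the same matrix. Every point examined in Step 1 satisfies $\|H(y)\|\le3\rho/2$. If $y$ is returned, then*

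$$\|H(y)\|\le\rho/2,\qquad\|A(y-x)\|\le5K\rho. \tag{5}$$

*Proof.* Since $f^p=-\Lambda(y,t)A\Delta^p$, we have $\|f^p\|\le\|A\Delta^p\|$. So one of the two exits of the loop is taken once $2^p\ge2K$.

Initially $\|H(y,t)\|\le5\rho/4$ by Lemma 6(i). A completed Newton step lowers this norm by at least $\delta/2$, because $\|h\|=\|H(y,t)\|-\delta$. It moves $Ay$ by at most $2K\delta$. Hence at most $5\rho/(2\delta)=960nK\ell$ steps are completed, and together they move $Ay$ by at most $5K\rho$. The bounds on $\|H(y)\|$ follow from Lemma 6(i) and $t\ell=\rho/4$. □

Next we examine when a rejection can occur.

**Lemma 8.** *Consider a Newton step with $J$ nonsingular, and let $G=AJ^{-1}$.*

(i) *If $\|G\|\le C$ and $K\ge\max\{C,\ C^2/(6n)\}$, the step does not reject.*

(ii) *If $A$ is regular and the step rejects, then $\|Az\|>K$ and $|a_rz|\le6\kappa_r(A)$ for all $r$.*

*Proof.* Let $\Lambda=\Lambda(y,t)$, and let $\bar\Lambda_k$ be the mean of $\Lambda(\cdot,t)$ over the segment $[y^{k-1},y^k]$. We have $\|f^0\|=\delta$, $A\Delta^k=-Gf^k$ and $\Lambda G=I$. Therefore

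$$f^k=f^{k-1}+\bar\Lambda_kA\Delta^{k-1}=(\Lambda-\bar\Lambda_k)\,Gf^{k-1}. \tag{6}$$

(i) Suppose $\|f^k\|\le2^{-k}\delta$ for all $k<p$. Then every point $\xi$ of the polygon $y^0,\dots,y^p$ satisfies $\|A(\xi-y)\|\le2C\delta$. Lemma 6(ii) gives

$$\|\Lambda-\bar\Lambda_p\|\le\frac C{12nK}\le\frac1{2C},$$

and so $\|f^p\|\le2^{-p}\delta$ by (6). By induction, $\|A\Delta^p\|\le2^{-p}C\delta\le2^{-p}K\delta$ for all $p$.

(ii) Suppose the rejection occurs at index $p$. Then $\|Az\|>K$ by definition. The earlier tests were passed, so $\|A(\xi-y)\|\le2K\delta=t/(48n)$ on the polygon. By Lemma 6(ii), $Z_k=12n(\Lambda-\bar\Lambda_k)$ belongs to $\mathcal Z$ for $k\le p$. Now (6) and Lemma 4 give

$$|a_r\Delta^p|=(12n)^{-p}\,|g_r(Z_pG)\cdots(Z_1G)f^0|\le6\cdot2^{-p}\delta\,\kappa_r(A).\qquad\square$$

## 4. A continuation algorithm and its finite termination

Repeating Procedure 1 gives at best linear convergence. To reach a solution exactly, we follow each call by a step aimed at $t=0$. This step ignores the rows that are already known to be slack.

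**Algorithm 1.** Given $K\ge1$ and any $x^0\in\Re^n$, set $k=0$.

Step 1. Let $\rho_k=\|H(x^k)\|$. If $\rho_k=0$, stop. Otherwise put
$$S^k=\{r:\ W_r(x^k)\le12K\rho_k\},$$
and let $S^k_i$ be its part in block $i$.

Step 2. Apply Procedure 1 to $x^k$. If it rejects, reject with its witness, if any. Otherwise let $y^k$ be its output and $t_k$ its smoothing parameter.

Step 3. *The step to $t=0$:* Form a weight matrix $\hat\Lambda_k$ supported on $S^k$ by one of the following two rules, fixed in advance.

- (T) Delete from $\Lambda(y^k,t_k)$ the entries outside $S^k$, and renormalize the rows.
- (C) In each block $i$, put weight 1 on a central member of the family $\{(a_r,b_r):r\in S^k_i\}$.

Let $\hat J=\hat\Lambda_kA$, and reject if $\hat J$ is singular. If $\|A\hat J^{-1}\|>K$, reject with the witness $z=\hat J^{-1}u$, where $u$ is a sign vector attaining this norm. Otherwise solve $\hat\Lambda_kW(\hat y^k)=0$ for $\hat y^k$.

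Step 4. Let $x^{k+1}=\hat y^k$ if $\|H(\hat y^k)\|<\|H(y^k)\|$, and $x^{k+1}=y^k$ otherwise. If $\|A(x^{k+1}-y^k)\|>K\rho_k$, reject with the witness $z=(x^{k+1}-y^k)/\rho_k$. Otherwise set $k:=k+1$ and go to Step 1.

*Remark (a).* Each $S^k_i$ contains a row attaining the minimum $H_i(x^k)$, so it is nonempty. Moreover $|W_r(x^k)|\le12K\rho_k$ for $r\in S^k$.

*Remark (b).* We count Step 3 as one more Newton step. Rule (C) is used only for regular $A$, whose rows are nonzero. It needs the additional arithmetic described after Lemma 5, which is quadratic in the block sizes and independent of $K$.

**Lemma 9.** *If iteration $k$ is completed, then $\rho_{k+1}\le\rho_k/2$. If also $\rho_{k+1}>0$, then $S^{k+1}\subseteq S^k$.*

*Proof.* The first claim follows from (5). By (5) and Step 4, $\|A(x^{k+1}-x^k)\|\le6K\rho_k$. Hence $r\notin S^k$ implies $W_r(x^{k+1})>6K\rho_k\ge12K\rho_{k+1}$. □

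The length of a run can now be bounded whether or not the guess $K$ is correct.

**Theorem 1.** *For all $b$, $x^0$ and $K\ge1$, Algorithm 1 finds an exact solution or rejects. Under rule (T) it takes $O(m_0\,nK\ell\log(2nK))$ Newton steps. Under rule (C), with $A$ regular, it takes $O(\mu\,nK\ell\log(2nK))$ Newton steps.*

*Proof.* Let $\nu=\lceil\log_2(64(n+1)K^2)\rceil$. Suppose the algorithm completes iterations $k,\dots,k+\nu-1$ and arrives at $x'=x^{k+\nu}$ with $\rho'=\rho_{k+\nu}>0$. We claim that for some $i$ the set $S^k_i\setminus S_i^{k+\nu}$ is nonempty under rule (T), and has at least $|S^k_i|/(n+1)$ elements under rule (C).

Suppose not. Under (T), every $r\in S^k$ then satisfies $|W_r(x')|\le12K\rho'$. Under (C), apply Lemma 5 in block $i$ to the functional $(a_r,b_r)\mapsto W_r(x')$. At least one of the rows it provides is still in $S^{k+\nu}$. So the central row has modulus at most $24(n+1)K\rho'$ at $x'$. In both cases

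$$\|\hat\Lambda_kW(x')\|\le24(n+1)K\rho'.$$

In iteration $k$ we have $x'-\hat y^k=\hat J^{-1}\hat\Lambda_kW(x')$ and $\|A\hat J^{-1}\|\le K$. Using Step 4, (2) and $\rho'\le2^{1-\nu}\rho_{k+1}$, we get

$$\rho_{k+1}\le\|H(\hat y^k)\|\le\rho'+24(n+1)K^2\rho'\le\tfrac{25}{32}\,\rho_{k+1}.$$

This contradicts $\rho_{k+1}>0$ and proves the claim.

The sets $S^k_i$ decrease and stay nonempty. So block $i$ can lose a row at most $m_i$ times, and it can lose a fraction $1/(n+1)$ of its rows at most $(n+1)\ell$ times. Hence there are $O(m_0\nu)$ iterations under (T) and $O(\mu\nu)$ under (C). By Lemma 7, each has $O(nK\ell)$ Newton steps. □

By *doubling* we mean running Algorithm 1 with $K=1,2,4,\dots$ until it finds a solution. The following hypothesis is the counterpart, for our iterates, of Assumption (A3) in [19].

**Assumption (A).** *At every pair $(y,t)$ examined in Step 1 of Procedure 1, the matrix $\nabla_xH(y,t)$ is nonsingular and $\|A\,\nabla_xH(y,t)^{-1}\|\le C$.*

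**Theorem 2.** *Suppose (A) holds during doubling with rule (T). Then an exact solution is found within $O(m_0\ell\,C(n+C)\log(2nC))$ Newton steps.*

*Proof.* Note that $C\ge1$. By Theorem 1 it suffices to show that a run with $K\ge\max\{2C,\ C^2/(6n)\}$ does not reject. Step 2 does not reject, by Lemma 8(i).

Consider Step 3, and drop the index $k$. Let $\Lambda=\Lambda(y,t)$ and $G=A(\Lambda A)^{-1}$. For $r\notin S$, (5) gives $W_r(y)>7K\rho$, and then (4) gives $\lambda_r\le e^{-(28K-1)\ell}$. So the weight deleted in each block is at most $e^{-26K}\le1/(2K)$. It follows that

$$\hat\Lambda\le2\Lambda,\qquad\|\hat\Lambda-\Lambda\|\le\frac1K\le\frac1{2C}.$$

Therefore $\hat J=(I+(\hat\Lambda-\Lambda)G)\Lambda A$ is nonsingular and $\|A\hat J^{-1}\|\le2C\le K$.

For Step 4, observe that $W_{ij}(y)-H_i(y,t)=-t\ln\lambda_{ij}\ge0$. Hence

$$0\le(\hat\Lambda W(y))_i-H_i(y,t)\le-2t\sum_j\lambda_{ij}\ln\lambda_{ij}\le2t\ell=\rho/2 .$$

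Thus $\|\hat\Lambda W(y)\|\le\rho$ and $\|A(\hat y-y)\|\le K\rho$. So Step 4 does not reject either. □

For regular matrices, the dependence on the condition number becomes linear, up to a logarithm.

**Theorem 3.** *Suppose $A$ is regular. Then every rejection of Algorithm 1 has a witness $z$, and*

$$\|Az\|>K,\qquad|a_rz|\le6\kappa_r(A)\quad\text{for all }r. \tag{7}$$

*For all $b$ and $x^0$, doubling with rule (C) finds the exact solution within $O(n\mu\ell\,\kappa(A)\log(2n\kappa(A)))$ Newton steps.*

*Proof.* No singular matrix is met, and $\|Az\|>K$ holds for each kind of witness by construction. The other inequality in (7) is Lemma 8(ii) for Step 2, and the first part of Lemma 2 for Step 3. For Step 4 it is the second part of Lemma 2, since $\|H(x^{k+1})-H(y^k)\|\le\rho_k$.

By (7), a run with $K\ge6\kappa(A)$ cannot reject. Summing the bounds of Theorem 1 over $K$ completes the proof. □

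## 5. Rescaling and the main result

In this section $N$ is a vertical block $P$-matrix. We replace $\kappa(A)$ by $\kappa^*$ by giving row $r$ its own smoothing parameter $td_r$. This amounts to working with $(D^{-1}A,D^{-1}b)$, where $D=\operatorname{diag}(d)$.

We first normalize the data. The $i$th entry of every row in block $i$ is positive, and we divide the row of $(A,b)$ by it. Let $F_{ik}=\max_j|(a_{ij})_k|$, and take $v$ as in (3). Substitute $\operatorname{diag}(v)x$ for $x$, and divide block $i$ by $v_i$. The new matrix satisfies

$$a_{i0}=e_i^T,\qquad(a_{ij})_i=1,\qquad|(a_{ij})_k|\le\gamma(F), \tag{8}$$

and we call it *balanced*. The last scaling does not change $\gamma(F)$, and none of these operations changes $\kappa^*$. One finds $\gamma(F)$ and $v$ in $O(n^3)$ operations by the multiplicative form of Karp's algorithm [10].

**Lemma 10.** *Suppose $A$ is balanced. Let $\alpha=2\kappa^*$ and $\Gamma=16n\alpha^3$. Then all entries of $A$ have modulus at most $\alpha$, and there is a vector $d^*$ with*

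$$1\le d^*_r\le\Gamma^{2n}\quad\text{for all }r,\qquad\kappa(\operatorname{diag}(d^*)^{-1}A)\le4\alpha .$$

*Proof.* Choose $d>0$ with $\kappa(D^{-1}A)\le\alpha$, and put $w_i=d_{i0}$. The selection $\pi_0$ of all rows $(i,0)$ has $A_{\pi_0}=I$. For this selection, row $(i,j)$ gives $w_i\le\alpha d_{ij}$. Now exchange $(i,0)$ for $(i,j)$ in $\pi_0$. For the new selection, row $(i,0)$ gives

$$d_{ij}+\sum_{k\ne i}|(a_{ij})_k|\,w_k\le\alpha w_i .$$

Hence $\gamma(F)\le\alpha$, which with (8) proves the first claim. We also have $1/\alpha\le d_{ij}/w_i\le\alpha$.

We use the following perturbation fact. Let $X$ have $X_{\pi_0}=I$ and $\kappa(X)\le c$, and let $\|E\|\le1/(4c)$. Then $\|X_\pi^{-1}\|\le c$ for every $\pi$. Consequently all $(X+E)_\pi$ are nonsingular, and

$$\kappa(X+E)\le\tfrac43\big(c+\tfrac14\big)\le2c. \tag{9}$$

Let $B=D^{-1}A\operatorname{diag}(w)$. Then $B_{\pi_0}=I$ and $\|B\|\le\kappa(B)\le\alpha$. The entries of $B$ in block $i$ and column $k$ have modulus at most $\alpha^2w_k/w_i$.

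Sort the $w_i$, and cut the list into groups wherever two consecutive values have ratio greater than $\Gamma^2$. Write $B=B^0+B^++B^-$ according to whether the column index lies in the same group as the block index, in a higher group, or in a lower group.

We have $\|B^-\|\le n\alpha^2/\Gamma^2$, so $\kappa(B^0+B^+)\le2\alpha$ by (9). The matrix $B^0+B^+$ is block triangular with respect to the groups. So the block diagonal part of $(B^0+B^+)(B^0+B^+)_\pi^{-1}$ is $B^0(B^0_\pi)^{-1}$. Hence $\kappa(B^0)\le2\alpha$.

Now multiply all $d_{ij}$ in each group by a common factor, chosen so that the ratio at every cut becomes $\Gamma$. Let $B'$ be the matrix that replaces $B$. Its part $B^0$ is unchanged. The entries of $B^+$ shrink by a factor of at least $\Gamma$, and the entries that replace those of $B^-$ have modulus at most $\alpha^2/\Gamma$. Thus

$$\|B'-B^0\|\le\frac{\alpha+n\alpha^2}\Gamma\le\frac1{8\alpha},$$

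and $\kappa(B')\le4\alpha$ by (9). Any two of the new $d_r$ have ratio at most $\alpha^2\Gamma^{2n-2}\le\Gamma^{2n}$. Dividing by the smallest one gives $d^*$. □

The algorithm does not know $d^*$. It raises the smoothing parameters of the rows that a witness shows to be too sensitive.

**Algorithm 2.** Balance the data, and choose any $x^0$. For $K=2,4,8,\dots$ do the following.

Step 1. Set $d_r=1$ for all $r$.

Step 2. Repeat $1+15n^2\log_2K$ times: run Algorithm 1 with rule (C) on $(D^{-1}A,D^{-1}b)$. If it finds a solution, undo the change of variables and stop. Otherwise take its witness $z$, and set

$$\zeta=\frac{3\sqrt n}K\,z,\qquad d_r:=\max\{d_r,\ |a_r\zeta|\}\quad\text{for all }r .$$

We can now prove the main result.

**Theorem 4.** *Suppose $N$ is a vertical block $P$-matrix. For every $q$ and every starting point, Algorithm 2 finds the exact solution of the GLCP within*

$$O\big(n^{7/2}\,\mu\,\ell\,\kappa^*\log^2(2n\kappa^*)\big)$$

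*Newton steps. In particular, $O(n^{11/2}\ell^2\kappa^*\log^2(2n\kappa^*))$ steps suffice.*

*Proof.* By Theorem 1, one value of $K$ costs $O(n^3\mu\ell K\log^2(2nK))$ Newton steps. It therefore suffices to show that the algorithm stops at any $K\ge144\sqrt n\,\kappa^*$ that it reaches. Fix such a $K$, and take $\alpha$, $\Gamma$ and $d^*$ from Lemma 10.

We first show that $d\le d^*$ throughout. This holds initially. Define

$$\Phi_r(d)=\max_\pi\|a_rA_\pi^{-1}D_\pi\|_1=d_r\,\kappa_r(D^{-1}A),$$

where $D_\pi$ is the diagonal matrix of the selected $d_r$. The function $\Phi_r$ is nondecreasing in $d$, and $\Phi_r(d^*)\le8\kappa^*d_r^*$. If $d\le d^*$, then (7) applied to $D^{-1}A$ gives

$$|a_r\zeta|\le\frac{18\sqrt n}K\,\Phi_r(d)\le\frac{144\sqrt n\,\kappa^*}K\,d^*_r\le d_r^* .$$

So the update preserves $d\le d^*$.

To count the updates we use a determinant argument of the kind used in ellipsoidal rounding [11]. Start with $\Sigma=I/(n\alpha^2)$, and at each update replace $\Sigma$ by

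$$\Sigma^+=\Big(1-\frac1{2n}\Big)\Sigma+\frac1{2n}\zeta\zeta^T .$$

The inequalities $a_r\Sigma a_r^T\le d_r^2$ hold initially by Lemma 10, and each update preserves them.

By (7), some row satisfies $|a_r\zeta|>3\sqrt n\,d_r$ before the update. The Cauchy–Schwarz inequality then gives

$$\zeta^T\Sigma^{-1}\zeta\ge\frac{(a_r\zeta)^2}{a_r\Sigma a_r^T}>9n .$$

Consequently

$$\frac{\det\Sigma^+}{\det\Sigma}=\Big(1-\frac1{2n}\Big)^n\Big(1+\frac{\zeta^T\Sigma^{-1}\zeta}{2n-1}\Big)\ge\frac12\cdot\frac{11}2>2 .$$

Initially $\det\Sigma\ge\Gamma^{-n}$. At all times $\Sigma_{ii}\le d_{i0}^2\le\Gamma^{4n}$, so $\det\Sigma\le\Gamma^{4n^2}$ by Hadamard's inequality. Hence there are at most $5n^2\log_2\Gamma$ updates. Since $\Gamma=128n(\kappa^*)^3\le K^3$, this is at most $15n^2\log_2K$. So one of the runs in Step 2 finds the solution. □

## 6. Singular problems

We now assume only that $N$ is a vertical block $P_0$-matrix of type $R_0$, as in [19, Theorem 5]. The inverse Jacobians may then blow up as $t\to0$. We avoid this by keeping $t$ away from zero and correcting the constant vector instead. The idea that a suitable substitute for the data identifies the same basis is that of Frank and Tardos [8]. We find the substitute by the perceptron rule, and use Novikoff's argument [18] to count the corrections.

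Write $H(x;\tilde b)$ for the map $H$ with $b$ replaced by $\tilde b$. A *basis* is a set $\mathcal B$ of $n$ linearly independent rows of $A$. For a basis and a row $r$, define the vector $c_{\mathcal B,r}$ by

$$c_{\mathcal B,r}^T\,\tilde b=\tilde b_r-a_rA_{\mathcal B}^{-1}\tilde b_{\mathcal B}\qquad\text{for all }\tilde b .$$

This number is the value of row $r$ at the point where the rows of $\mathcal B$ vanish. We assume $b\ne0$, since otherwise $x=0$ solves (1).

**Algorithm 3.** Fix a constant $\sigma\ge2$. Set $\tilde b=\sigma b/\|b\|$, $x=0$ and $K=1$.

Step 1. While $\|H(x;\tilde b)\|>1$, apply Procedure 1 to $x$ with the data $(A,\tilde b)$. If it rejects, double $K$. Otherwise replace $x$ by its output.

Step 2. Put $b'_{ij}=\tilde b_{ij}-H_i(x;\tilde b)$, so that $H(x;b')=0$. Find a vertex $x'$ of $\{y:Ay+b'\ge0\}$ at which all rows active at $x$ are still active. Choose a basis $\mathcal B$ of rows active at $x'$.

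Step 3. Let $\hat x=-A_{\mathcal B}^{-1}b_{\mathcal B}$. If $H(\hat x;b)=0$, stop.

Step 4. If $W_r(\hat x)<0$ for some $r$, let $c=-c_{\mathcal B,r}$. Otherwise all rows of some block are positive at $\hat x$; choose a row $r$ of that block which is active at $x'$, and let $c=c_{\mathcal B,r}$. Normalize $c$ so that $\|c\|_1=1$, set $\tilde b:=\tilde b+c$, and go to Step 1.

*Remark.* The first pass through Step 1 is ordinary continuation on the given problem, down to relative accuracy $1/\sigma$. The vertex in Step 2 exists because $A$ has rank $n$. It is reached from $x$ by at most $n$ ratio tests along null vectors of the active rows.

**Lemma 11.** *There is a constant $R$, depending only on $N$, such that Step 4 is executed at most $R^2$ times and $\|\tilde b\|\le\sigma+2R$ throughout.*

*Proof.* In both cases of Step 4 we have $c^Tb>0$ and $c^Tb'\le0$. Since $\|\tilde b-b'\|\le1$, the normalized vector satisfies $c^T\tilde b\le1$ before the update.

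Let $\mathcal C$ be the finite set of all nonzero vectors $\pm c_{\mathcal B,r}$, normalized as in Step 4. As $b$ varies, the set $\{c\in\mathcal C:c^Tb>0\}$ takes finitely many values. For each value, fix a vector $w$ with $c^Tw\ge2$ for all its members; a large multiple of any $b$ producing that value will do. Let $R$ be the largest of the norms $\|w\|_2$.

For the given $b$, take the corresponding $w$ and put $\bar b=\sigma b/\|b\|+w$. Every $c$ used in Step 4 has $c^T\bar b\ge2$. Therefore

$$\|\tilde b+c-\bar b\|_2^2=\|\tilde b-\bar b\|_2^2+2c^T(\tilde b-\bar b)+\|c\|_2^2\le\|\tilde b-\bar b\|_2^2-1 .$$

Initially $\|\tilde b-\bar b\|_2\le R$, and both claims follow. □

**Theorem 5.** *Suppose $N$ is a vertical block $P_0$-matrix of type $R_0$. For every $q\neq0$, Algorithm 3 stops at an exact solution of the GLCP. The number of Newton steps is bounded by a constant that depends only on $N$ and the fixed parameter $\sigma$.*

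*Proof.* Initially $\|H(x;\tilde b)\|\le\sigma$, and after Step 4 this norm is at most 2. So every call of Procedure 1 has $1<\rho\le\sigma$, and hence $1/(4\ell)\le t\le\sigma/(4\ell)$. By Lemmas 7 and 11, every point $y$ examined in its Step 1 satisfies

$$\|H(y;0)\|\le\|H(y;\tilde b)\|+\|\tilde b\|\le\tfrac52\sigma+2R .$$

The map $H(\cdot\,;0)$ is continuous and positively homogeneous, and it vanishes only at $0$. Hence $y$ is bounded.

Thus all triples $(y,\tilde b,t)$ lie in a compact set, with $t>0$, that depends only on $N$ and $\sigma$. By Lemma 1 the Jacobian $J$ is nonsingular on this set, so $\|AJ^{-1}\|\le C$ there for some $C=C(N,\sigma)$. By Lemma 8(i), $K$ is no longer doubled once $K\ge\max\{C,C^2/(6n)\}$. This bounds both $K$ and the number of rejections.

Each successful call halves the residual, so there are at most $\lceil\log_2\sigma\rceil+R^2$ successful calls. Every call takes $O(nK\ell)$ Newton steps. The algorithm therefore stops within the stated bound, and its only exit is Step 3. □

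## 7. An example

We show that the method of [19] satisfies no bound like that of Theorem 4. With neighborhood width $\beta$ and $t_0=1$, that method produces $t_k\le1$ and $x^{k+1}=x^k+h_k\Delta x^k$. Here $0<h_k\le1$, the vector $\Delta x^k$ is the Newton direction of $H(\cdot,t_k)$ at $x^k$, and

$$\|H(x^k,t_k)\|\le\beta,\qquad\|H(x^{k+1},t_k)\|\le\beta. \tag{10}$$

These are the only properties we use. The example folds the path repeatedly, in the spirit of the exponential examples for pivoting methods [17].

**Problem 1.** Let $n\ge2$, $\beta>0$, $\epsilon=\beta+1$ and $U=4(n+1)\epsilon$. Take $m_i=1$ and $W_{i1}(x)=x_i-u_i(x)$, where the affine functions $u_i$ are given by

$$u_1=0,\qquad u_2=U(8x_1-2),\qquad u_{i+1}=\Big(1+\frac1n\Big)\big(2(2x_i-u_i)-U\big)\quad(2\le i<n).$$

**Theorem 6.** *The matrix of Problem 1 is a $P$-matrix with $\kappa^*=1$, so Algorithm 2 solves the problem in $O(n^{9/2}\log^2n)$ Newton steps from any starting point. The method of [19], with width $\beta$ and $t_0=1$, started at the point with $H(x^0,1)=0$, needs at least $2^{n-2}$ iterations to reach $\|H(x^k)\|\le1/8$.*

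*Proof.* The function $u_i$ depends only on $x_1,\dots,x_{i-1}$, so $N$ is unit lower triangular. Each row of $AA_\pi^{-1}$ in block $i$ has entry 1 in position $i$ and zeros after it. Taking $d_{ij}=s^i$ with $s\to\infty$ shows that $\kappa^*=1$.

Consider the polygon through the iterates of [19]. On its $k$th segment, concavity and (10) give $H_i(\cdot,t_k)\ge-\beta$. Concavity also gives

$$H_i(x^k+h\Delta x^k,t_k)\le(1-h)H_i(x^k,t_k)\le\beta\qquad(0\le h\le h_k).$$

By Lemma 6(i), $\|H(x)\|\le\epsilon$ on the whole polygon. Since $2x_i-u_i=|u_i|+2H_i(x)$, on the polygon and for $2\le i<n$ we have

$$|u_i|\ge U\ \Rightarrow\ u_{i+1}\ge U,\qquad\quad u_i=0\ \Rightarrow\ u_{i+1}\le-U. \tag{11}$$

At the start $x_1=\ln2$, so $u_2\ge U$. When $\|H(x)\|\le1/8$, we have $x_1\le1/8$, so $u_2\le-U$. Thus $u_2$ crosses the interval $[-U,U]$. By (11), each crossing by $u_i$ contains two successive crossings by $u_{i+1}$. So $u_n$ changes sign at least $2^{n-2}$ times. It is affine on each segment, and hence the polygon has at least $2^{n-2}$ segments. □

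## 8. Concluding remarks

We have replaced the asymptotic convergence statements of [19] by bounds on the number of Newton steps to an exact solution. The smoothing function is unchanged, and the Newton systems still have order $n$. For vertical block $P$-matrices the bound is explicit, invariant under row and column scaling, and polylogarithmic in the block sizes. For vertical block $P_0$-matrices of type $R_0$ it is uniform in $q$, with no assumption of strict complementarity or nonsingularity at the solutions.

Several questions remain. The constant in Theorem 5 comes from a compactness argument, and we do not claim that it improves on the combinatorial bounds of pivoting methods. A useful explicit estimate would be of interest. The powers of $n$ in Theorem 4 have not been optimized. Finally, the step lengths were chosen for the analysis, and we have not tested the algorithms numerically or studied them in finite precision.

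## References

1. Akian, M., Gaubert, S. (2013): Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. arXiv:1310.4953
2. Burke, J.V., Xu, S. (1998): The global linear convergence of a noninterior path-following algorithm for linear complementarity problems. Math. Oper. Res. **23**, 719–734
3. Cottle, R.W., Dantzig, G.B. (1970): A generalization of the linear complementarity problem. J. Comb. Theory **8**, 79–90
4. Dadush, D., Huiberts, S., Natura, B., Végh, L.A. (2019): A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. arXiv:1912.06252
5. Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J. (2026): Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376
6. E.-Nagy, M., Végh, L.A. (2026): Handicap reduction for linear complementarity problems. arXiv:2605.10701
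7. Fang, S.-C., Han, J., Huang, Z.-H., Birbil, Ş.İ. (2005): On the finite termination of an entropy function based non-interior continuation method for vertical linear complementarity problems. J. Glob. Optim. **33**, 369–391
8. Frank, A., Tardos, É. (1987): An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica **7**, 49–65
9. Hansen, T.D., Miltersen, P.B., Zwick, U. (2013): Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. J. ACM **60**, Article 1
10. Karp, R.M. (1978): A characterization of the minimum cycle mean in a digraph. Discrete Math. **23**, 309–311
11. Khachiyan, L.G. (1996): Rounding of polytopes in the real number model of computation. Math. Oper. Res. **21**, 307–320
12. Knuth, D.E. (1985): Semi-optimal bases for linear dependencies. Linear Multilinear Algebra **17**, 1–4
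13. Kojima, M., Megiddo, N., Noma, T., Yoshise, A. (1991): A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science 538. Springer, Berlin
14. Kort, B.W., Bertsekas, D.P. (1972): A new penalty function method for constrained minimization. Proceedings of the 1972 IEEE Conference on Decision and Control, New Orleans
15. Ma, H., Végh, L.A., Vladu, A. (2026): Newton steps are faster for linear complementarity problems. arXiv:2611.07815
16. Megiddo, N. (1984): Linear programming in linear time when the dimension is fixed. J. ACM **31**, 114–127
17. Murty, K.G. (1978): Computational complexity of complementary pivot methods. Math. Program. Study **7**, 61–73
18. Novikoff, A.B.J. (1962): On convergence proofs on perceptrons. Proceedings of the Symposium on the Mathematical Theory of Automata **12**, 615–622
19. Peng, J.-M., Lin, Z. (1999): A non-interior continuation method for generalized linear complementarity problems. Math. Program. **86**, 533–563
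20. Qi, H.-D., Liao, L.-Z. (1999): A smoothing Newton method for extended vertical linear complementarity problems. SIAM J. Matrix Anal. Appl. **21**, 45–66
21. Rump, S.M. (1997): Theorems of Perron–Frobenius type for matrices without sign restrictions. Linear Algebra Appl. **266**, 1–42
22. Sun, J., Huang, Z.-H. (2006): A smoothing Newton algorithm for the LCP with a sufficient matrix that terminates finitely at a maximally complementary solution. Optim. Methods Softw. **21**, 597–615
23. Sznajder, R., Gowda, M.S. (1995): Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems. Linear Algebra Appl. **223/224**, 695–715
24. Tardos, É. (1986): A strongly polynomial algorithm to solve combinatorial linear programs. Oper. Res. **34**, 250–256
25. Vavasis, S.A., Ye, Y. (1996): A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. **74**, 79–120
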